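\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\scM}{\mathcal{M}}
\newcommand{\scN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\smi}{\textnormal{\textsc{smile}}}

\title{A Short Proof of the Performance Guarantee\\ for Online Reciprocal Recommendation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In reciprocal recommendation, a suggestion succeeds only when the two users involved like each other. Vitale, Parotsidis, and Gentile cast this task as a sequential learning problem. Their main theorem gives conditions under which their clustering algorithm \smi\ uncovers a constant fraction of the mutual likes that an omniscient strategy would find. We give a short, self-contained proof of this theorem, for the same algorithm and under the same hypotheses. The bound on the number of matches follows from one deterministic counting inequality, all of whose terms are estimated by the same Chernoff bound. This inequality replaces the degree estimate on which the original proof rests, an estimate that we show can fail.
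\end{abstract}

\section{Introduction}

Dating sites and job platforms recommend people to other people. A recommendation of this kind is useful only if the interest is mutual, and the two opinions are collected separately, whenever each of the two users happens to log in. Such {\em reciprocal} recommendation systems are surveyed in \cite{survey}.

Vitale, Parotsidis, and Gentile \cite{vpg} introduced a sequential model of the problem, in which a {\em matchmaker} serves randomly arriving users and tries to uncover many mutual likes, called {\em matches}. Their algorithm \smi\ first clusters the users by the ratings they receive. It then uses the clusters to draw up a list of predicted matches for each user, and works through these lists. The main result of \cite{vpg} (Theorem~3 there) bounds the number of clusters, and states that \smi\ uncovers a constant fraction of all matches if both the time horizon and the number of matches are large enough.

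The original proof aims to show that every user gets to the end of his or her list. For this it estimates the overlap between the samples collected for two users, turns agreement on the overlap into a bound on Hamming distance, and then bounds the length of every list by the maximum number of true matches of a user.

In this paper we observe that users need not finish their lists. A false prediction wastes at most one login of each of its two users, so it costs at most two matches, wherever it occurs. Hence only the {\em total} number of errors matters. Moreover, errors need only be counted on the entries from which the algorithm predicts, and these are exactly the entries that its clustering test samples. The overlap estimate, the Hamming distance lemma, and the bound on list lengths all become unnecessary. Removing the last of these also closes a gap, since that bound is false in general (Remark~\ref{r:degree}).

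Section~\ref{s:prelim} recalls the model, and Section~\ref{s:cluster} states the algorithm and the theorem. The complete proof is in the appendix. The only outside result it uses is the Chernoff bound.

\section{Preliminaries}\label{s:prelim}

We keep the notation of \cite{vpg}. There are two parties, $B$ (``boys'') and $G$ (``girls''), of $n$ users each. A fixed, unknown function $\sigma:(B\times G)\cup(G\times B)\to\{-1,+1\}$ records their preferences, with $\sigma(u,v)=+1$ if $u$ likes $v$. A pair $(b,g)\in B\times G$ is a {\em match} if $\sigma(b,g)=\sigma(g,b)=+1$. The matches form the undirected {\em matching graph} $\scM$. We identify graphs with their edge sets and put $M=|\scM|$. The set of neighbors of $u$ in $\scM$ is $\scN(u)$, and $\deg(u)=|\scN(u)|$.

The interaction lasts $T$ rounds. In each round:
\begin{itemize}
\item[(1)] a boy $b$, drawn uniformly from $B$ and independently of the past, logs in;
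\item[(2)] the matchmaker recommends a girl $g$ to him;
\item[(3)] $b$ {\em rates} $g$, that is, $\sigma(b,g)$ is revealed.
\end{itemize}
The round ends with the same three steps for the other party. A match is {\em uncovered} once each of its users has rated the other, and $M_T(A)$ is the number of matches that algorithm $A$ uncovers in $T$ rounds.

\begin{definition}
The {\em Omniscient Matchmaker} knows $\sigma$ and uncovers as many matches as the logins of the $T$ rounds allow. This number is denoted by $M^*_T$.
\end{definition}

Throughout, $n$ is large, logarithms are natural, $x_+=\max\{x,0\}$, and {\em w.h.p.} means with probability $1-O(1/n)$.

\section{Matchmaking under clusterability of received feedback}\label{s:cluster}

The feedback that a girl $g$ can receive is the vector $(\sigma(b,g))_{b\in B}$. For $\rho\ge0$, the covering number $C^G_\rho$ is the least number of Hamming balls of radius $\rho$ that cover these $n$ vectors. The number $C^B_\rho$ is defined in the same way for the boys. Preferences are well clustered when both numbers are small at a small radius.

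\medskip
\noindent{\bf Related work.}
The model, the algorithm, and the theorem are due to \cite{vpg}, and we know of no proof other than the one given there. We retain from it, in shortened form, the covering argument that counts clusters and the count of the ratings needed for clustering. The fraction $1/4$, the error term $n^2\log n/S$, and the comparison of degrees with $T/n$ also appear there. What we add is the counting inequality (Lemma~\ref{l:count}) and the direct estimates of its terms. We use two standard devices. One is a union bound over all hypotheses that a sample might fail to refute, as in Occam's razor \cite{behw}, which also underlies Lemma~1 of \cite{vpg}. The other is to draw all samples in advance, as is customary for bandits \cite{ls}.

Testing a column on a few random entries against previously stored columns is also the basis of adaptive matrix completion \cite{ks} and of the item-item collaborative filtering algorithm of \cite{bsv}. Recommendation under biclustering assumptions is studied in \cite{pvhgp}. These works concern a single matrix and involve no reciprocation.

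\subsection{The Algorithm and its Guarantee}

\smi\ has a parameter $S\in[\log n,\,n/\log n]$. Let
\[
S'=2S+4\sqrt{S\log n},\qquad s=\lceil S'\rceil,\qquad h=\lceil n/2\rceil,
\]
so that $2S\le s<h$. After shuffling both parties, the algorithm proceeds as follows.

\medskip
\noindent{\bf Phase I} (cluster estimation).
Two copies of one procedure run side by side, one for each party. The girls' copy starts with no ratings and no {\em representatives}, and treats the girls one at a time. It recommends the current girl $g$ to whoever logs in, until a set $Q_g$ of $s$ distinct boys has rated her.
\begin{itemize}
\item If some representative $r$ has $\sigma(b,g)=\sigma(b,r)$ for all $b\in Q_g\cap H_r$, then $g$ is assigned to one such $r$, and we write $c(g)=r$.
\item Otherwise $g$ is recommended further, until a set $H_g\supset Q_g$ of $h$ distinct boys has rated her. She then becomes a representative, and $c(g)=g$.
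\end{itemize}
The boys' copy is symmetric. Each copy works from its own data: it may choose among eligible representatives by any rule, deterministic or randomized, that does not consult the other copy. The copy that finishes first recommends arbitrarily until the other one finishes.

\medskip
\noindent{\bf Phase II} (user matching).
Call a pair $(b,g)$ {\em visible} if $b\in H_{c(g)}$ and $g\in H_{c(b)}$. The estimated matching graph is
\[
\scM'=\{(b,g)\text{ visible}:\ \sigma(b,c(g))=\sigma(g,c(b))=+1\}.
\]
A user who logs in is recommended any neighbor in $\scM'$ whom he or she has not yet rated. If there is none, the recommendation is arbitrary.

\medskip
\noindent{\bf Phase 0.}
In \cite{vpg}, Phase I is preceded by $\Theta(n^2\log n/M)$ rounds whose only purpose is to tune $S$. They play no role when $S$ is given, as it is in the theorem. Under \eqref{e:hyp} below they number $o(T)$, and our proof allows any preliminary phase that w.h.p.\ has length $T_0=o(T)$.

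\medskip
Let $C^G$ and $C^B$ be the numbers of representatives found in $G$ and $B$ within the $T$ rounds. Since these are random, statements about them are meant to hold w.h.p., as in the proof in \cite{vpg}. In particular, the condition on $T$ below means that w.h.p.\ $n(C^G+C^B+S')\le\eta_nT$, for some deterministic $\eta_n\to0$.

\begin{theorem}[Theorem 3 of \cite{vpg}]\label{t:main}
Let $\sigma$ and $T$ be such that $M^*_T=M$ w.h.p. Then w.h.p.
\[
C^G\le\min\Bigl\{\min_{\rho\ge0}\bigl(C^G_{\rho/2}+3\rho S'\bigr),\,n\Bigr\},
\qquad
C^B\le\min\Bigl\{\min_{\rho\ge0}\bigl(C^B_{\rho/2}+3\rho S'\bigr),\,n\Bigr\}.
\]
If in addition
\begin{equation}\label{e:hyp}
T=\omega\bigl(n(C^G+C^B+S')\bigr)
\qquad\text{and}\qquad
M=\omega\Bigl(\frac{n^2\log n}{S}\Bigr),
\end{equation}
then w.h.p.\ $M_T(\smi)=\Theta(M)$. More precisely, for every fixed $\delta>0$, w.h.p.
\[
\Bigl(\frac14-\delta\Bigr)M\le M_T(\smi)\le M.
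\]
\end{theorem}

The following remark is not needed for the theorem. It explains why we count errors globally.

\begin{remark}\label{r:degree}
The proof in \cite{vpg} claims that w.h.p.\ no degree in $\scM'$ exceeds the maximum degree of $\scM$, and deduces that all users rate all their neighbors in $\scM'$. There are instances satisfying the hypotheses of Theorem~\ref{t:main} on which both statements fail with probability at least $1/20-o(1)$. The reason is that Phase I limits the errors among the ratings a user receives, but not among those a user gives.
\end{remark}

\section{Conclusions}

The guarantee for \smi\ rests on three facts: few visible pairs are mispredicted, about a quarter of the matches are visible, and Phase II gives every user almost as many logins as he or she has matches. A deterministic inequality combines them. That inequality assumes nothing about the distribution of logins or the order in which the lists are served, so it may also be useful when users arrive at different rates.

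\appendix

\section{Ancillary Lemmas}

\subsection{A tail bound}

\begin{lemma}\label{l:tail}
Let $X$ be binomial or hypergeometric, let $\eps>0$, and put $\lambda=2\log n/\eps$. With probability at least $1-n^{-4}$,
\[
X\ge(1-\eps)\,\E X-\lambda .
\]
\end{lemma}

\begin{proof}
We may assume $\mu=\E X>0$. For both distributions, the Chernoff bound states that $\Pr(X\le\mu-a)\le e^{-a^2/(2\mu)}$ for all $a\ge0$ \cite[Theorems 2.1 and 2.10]{jlr}. Take $a=\eps\mu+\lambda$, so that $a^2\ge4\eps\mu\lambda=8\mu\log n$.
\end{proof}

\subsection{Counting uncovered matches}

Call a visible pair $(b,g)$ {\em wrong} if $\sigma(b,g)\ne\sigma(b,c(g))$ or $\sigma(g,b)\ne\sigma(g,c(b))$. Let $W$ be the number of wrong pairs, $K$ the number of visible matches, and $L_u$ the number of logins of user $u$ in Phase II.

\begin{lemma}\label{l:count}
In every run in which Phase I ends by round $T$,
\[
M_T(\smi)\ \ge\ K-2W-\sum_{u\in B\cup G}(\deg(u)-L_u)_+ .
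\]
\end{lemma}

\begin{proof}
Let $f(u)$ be the degree of $u$ in $\scM'\setminus\scM$. User $u$ has at most $f(u)+\deg(u)$ neighbors in $\scM'$, and rates a new one at each login in Phase II as long as any remain. So $u$ leaves at most $f(u)+(\deg(u)-L_u)_+$ of them unrated. A pair in $\scM\cap\scM'$ is uncovered unless one of its users leaves the other unrated. Summing over $u$,
\[
M_T(\smi)\ge|\scM\cap\scM'|-2\,|\scM'\setminus\scM|-\sum_u(\deg(u)-L_u)_+ .
\]
The $K-|\scM\cap\scM'|$ visible matches outside $\scM'$ and the pairs in $\scM'\setminus\scM$ are two disjoint sets of wrong pairs. Hence $|\scM\cap\scM'|-2\,|\scM'\setminus\scM|\ge K-2W$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{t:main}}

\begin{proof}
Condition on the shuffle and on Phase 0. Give each user $u$ an infinite sequence of independent uniform members of the other party, and read that party's logins from this sequence while Phase I treats $u$. All other logins are drawn afresh. No entry is read twice, so the law of the run is unchanged. The sets $Q_u$ and $H_u$, consisting of the first $s$ and the first $h$ distinct entries, are now defined for {\em every} user. Each is uniform among the sets of its size, and the pairs $(Q_u,H_u)$ are independent. So that $c$ is always defined, we let Phase I run to its end even if this is after round $T$.

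\medskip
\noindent{\bf The number of representatives.}
The bound $n$ is trivial. By symmetry, and since covering numbers are not random, it suffices to treat $G$ and one fixed $\rho$, the minimizing one. Partition $G$ into $C^G_{\rho/2}$ cells of Hamming diameter at most $\rho$. Let $X$ count the representatives that are not the first representative of their cell, so that $C^G\le C^G_{\rho/2}+X$.

Suppose the cell of $g$ already has a representative $r$ when her turn comes. She can then become a representative only if $Q_g$ contains one of the at most $\rho$ boys $b$ with $\sigma(b,g)\ne\sigma(b,r)$. For $\rho<1$ this gives $X=0$. For $\rho\ge1$, each girl contributes to $X$ with probability at most $\rho s/n$, given the past. Therefore
\[
\E e^X\le\bigl(1+(e-1)\rho s/n\bigr)^n\le e^{2\rho S'},
\]
and Markov's inequality gives $\Pr(X>3\rho S')\le e^{-\rho S'}\le1/n$.

\medskip
\noindent{\bf The number of matches.}
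Fix $\eps\in(0,1/4)$ and put $\lambda=2\log n/\eps$. By \eqref{e:hyp} and $\log n\le S\le n$,
\[
n\lambda\le n^2\lambda/S=o(M)\qquad\text{and}\qquad\lambda=o(T/n).
\]
We estimate the three terms in Lemma~\ref{l:count} by $O(n^2)$ applications of Lemma~\ref{l:tail}. W.h.p.\ all their conclusions hold together with the assumed bounds on $T$ and $T_0$, and we argue on this event.

\medskip
\noindent{\em Step 1: few pairs are wrong.}
For girls $g$ and $r$, let $D_{g,r}=\{b\in H_r:\sigma(b,g)\ne\sigma(b,r)\}$. This set is empty if $r=g$, and independent of $Q_g$ otherwise. By Lemma~\ref{l:tail}, for all $g$ and $r$,
\[
|Q_g\cap D_{g,r}|\ \ge\ (1-\eps)\frac sn|D_{g,r}|-\lambda\ \ge\ \frac Sn|D_{g,r}|-\lambda .
\]
For $r=c(g)$ the left side is zero by the assignment rule, so $|D_{g,c(g)}|\le n\lambda/S$. Summing over the girls, and doing the same for the boys, we get $W\le2n^2\lambda/S=o(M)$.

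\medskip
\noindent{\em Step 2: about a quarter of the matches are visible.}
By Lemma~\ref{l:tail}, for all girls $g$ and $r$,
\[
|\scN(g)\cap H_r|\ge\frac{1-\eps}{2}\deg(g)-\lambda .
\]
Take $r=c(g)$ and sum over $g$. This shows that $\scM_1=\{(b,g)\in\scM:b\in H_{c(g)}\}$ has at least $\frac{1-\eps}{2}M-n\lambda$ edges. The graph $\scM_1$ is determined by the girls' copy, so it is independent of the sets $H_b$, $b\in B$. Condition on $\scM_1$ and repeat the argument, with the parties exchanged and $\scM_1$ in place of $\scM$. The edges that remain are the visible matches, so
\[
K\ \ge\ \frac{1-\eps}{2}|\scM_1|-n\lambda\ \ge\ \frac{(1-\eps)^2}{4}M-o(M).
\]

\medskip
\noindent{\em Step 3: users log in often enough.}
We first show that Phase I ends by round $t=\lfloor\eps T\rfloor$. Call a round after Phase 0 {\em useful} if the girls' copy obtains a rating it did not have, or has already finished. The copy holds fewer than $n/2$ ratings of the current girl, so each round is useful with probability at least $1/2$, given the past. The number of useful rounds up to $t$ thus dominates a binomial variable, and by Lemma~\ref{l:tail} it is at least $(1-\eps)(t-T_0)/2-\lambda=\Omega(T)$. If the copy were still running after round $t$, this number would be at most $ns+(C^G+1)h=o(T)$. So the girls' copy has finished, and by symmetry so has the boys' copy.

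Whenever $M^*_T=M$, each user $u$ logs in at least $\deg(u)$ times in the $T$ rounds. Taking unconditional expectations gives
\[
T/n\ge\Pr(M^*_T=M)\deg(u)\ge(1-\eps)\deg(u).
\]
The number of logins of $u$ in rounds $t+1,\dots,T$ is binomial with mean at least $(1-\eps)T/n$. By Lemma~\ref{l:tail}, for all $u$,
\[
L_u\ \ge\ (1-\eps)^2\,T/n-\lambda\ \ge\ (1-2\eps)\,T/n\ \ge\ (1-3\eps)\deg(u).
\]
Since the degrees sum to $2M$, we get $\sum_u(\deg(u)-L_u)_+\le6\eps M$.

\medskip
Substituting the three estimates into Lemma~\ref{l:count},
\[
M_T(\smi)\ \ge\ \frac{(1-\eps)^2}{4}M-6\eps M-o(M)\ \ge\ \Bigl(\frac14-7\eps\Bigr)M .
\]
Choose $\eps\le\delta/7$. The upper bound $M_T(\smi)\le M$ always holds.
\end{proof}

\subsection{Proof of Remark~\ref{r:degree}}

\begin{proof}
Let $10$ divide $n$. Split the parties into equal groups $B_1,\dots,B_{10}$ and $G_1,\dots,G_{10}$, and fix $b_0\in B_1$. The girls in $G_i$ like exactly the boys in $B_i\cup\{b_0\}$. Boy $b_0$ likes exactly the girls in $G_1$, and every other boy likes all girls. Then all degrees in $\scM$ equal $n/10$, and $C^G\le C^G_0=2$, $C^B\le C^B_0=11$. Take $S=\sqrt n$ and $T=n^2/5$. W.h.p.\ every user logs in $(1+o(1))n/5$ times, so the hypotheses of Theorem~\ref{t:main} hold. Let Phase I always choose the oldest eligible representative.

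With probability $1/20$, the first girl $g_1$ in the shuffled order lies in $G_1$ and has $b_0\in H_{g_1}$. Every girl $g$ with $b_0\notin Q_g$ is assigned to $g_1$, and w.h.p.\ this covers all but $o(n)$ girls. Also, the feedback vector of $b_0$ differs from that of any other boy $r$ in $9n/10$ entries, at least $2n/5$ of which lie in $H_r$. So w.h.p.\ $c(b_0)=b_0$. When all these events occur, $b_0$ is adjacent in $\scM'$ to all but $o(n)$ of the $n/2$ girls in $H_{b_0}$. This exceeds both the maximum degree of $\scM$ and his number of logins.
\end{proof}

\end{document}
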